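# On the Possibility of Disclosure Prevention after a One-Time Publication, or Dalenius' Goal for Bounded-Length Breaches from Obfuscation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork and Naor showed that side information turns a useful database mechanism into a privacy breach, and they attributed this to usefulness itself. We show that *computational* usefulness need not have this effect. Assume subexponentially secure indistinguishability obfuscation and decisional Diffie–Hellman, and fix any polynomial $\ell$. We construct a database, a string published once about it, and a mechanism whose answers are publicly verifiable but cannot be produced efficiently from the published string. Nevertheless, every efficient adversary with access to the mechanism, arbitrary side information and an $\ell$-bit output can be simulated without access, with negligible error.

The result follows from a general sanitizer for databases that have exponentially many rows and are given as circuits. Its output lets anyone run any polynomial-time analysis with an $\ell$-bit result on any polynomial number of random rows. Yet whichever individual an efficient attacker selects after reading the output, the attack does no better than if that individual's row had been withheld. The proof passes through sampling with negative probabilities.

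## 1 Introduction

Dalenius [6] asked that access to a statistical database should teach nothing about an individual that could not be learned without access. Dwork and Naor [8] showed why this fails. A useful mechanism lets its user approximate some hard-to-guess vector. Anyone who knows the data can distill a key from that vector and encrypt a secret under it. The ciphertext is harmless alone and disclosive to a user of the mechanism.

Their theorem concerns one form of utility, but the lesson drawn from it is general: whatever a user can obtain only through access can serve as a decryption key. Is that true? Their paper ends with a second question, on the relation between sanitizing a database and obfuscating a program. We use the second question to answer the first in the negative, for computational utility and under subexponential assumptions.

Imagine a database holding an astronomically long roll of tickets, and a mechanism that hands out a random ticket on request. Tickets can be checked but not forged, so access is valuable. The side information might be a box that contains someone's diagnosis and opens for any valid ticket.

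Now let the curator publish a machine. It tries fresh tickets on any box, however large, reports the first $\ell$ bits that come out, and destroys the tickets. From then on, access to the mechanism teaches nothing that can be said in $\ell$ bits. The difficulty is to prove that the machine, whose code is public, never gives up a ticket.

We build such a machine from obfuscation and DDH for every database given as a circuit on a suitable exponentially large set of names (Theorem 2). This yields a useful mechanism that meets Dalenius' goal for all breaches of length $\ell$ (Theorem 1). The bound $\ell$ is fixed in advance. The length of the side information, the adversary's running time and the number of its requests are arbitrary polynomials. Both the adversary and the simulator hold the publication, which does reveal the statistics of the database. Section 3.1 discusses these restrictions.

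**Related Work.** Later work extended the impossibility result [18] or relaxed the goal. One may compare with a world in which one person opts out [17], give the simulator aggregate information such as random rows [12], or restrict the adversary's knowledge [25]. In [12] the simulator reproduces the mechanism's output. Our simulator provably cannot produce even one valid output. Answering queries from random samples goes back to Denning [7]. For ordinary tables, traitor tracing rules out efficient private synopses for all efficient queries [9].

The closest technical work is by Garg, Gentry, Halevi and Wichs [11]. They considered a program that takes a circuit, signs its hash, and returns the one bit that the circuit outputs on the signed message. They *conjectured* that this program can be obfuscated without enabling forgery. Bellare, Stepanovs and Waters [4] proved a variant from indistinguishability obfuscation, in which the signed message is as long as the submitted program.

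For Dalenius' goal the submitted program contains the side information and the publication itself, so it is longer than both the rows and the obfuscated code. It also reads many rows and returns many bits. We know of no published result that covers this setting.

We use punctured programs [22], the obfuscation of probabilistic circuits and the resulting homomorphic encryption [5], lossy encryption [21, 3], and somewhere statistically binding hashing [13]. Evaluating a long computation one authenticated gate at a time follows [19, 14], and hashing so as to bind the value of a function follows [10]. The noise in our answers is randomized response [24]. Section 2.5 uses Specker's three-bit paradox [23], its representation by a signed measure [1], and the fact that independent encryption keys force no-signaling behavior [16]. The new step is to show that an obfuscated program can sample from a signed measure, and that its code reveals only the measure.

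### 1.1 The Setting

Let $\lambda$ be the security parameter. Efficient means polynomial time in $\lambda$, and attackers may be non-uniform. A primitive has *level* $\kappa$ if circuits of size $2^\kappa$ have advantage at most $2^{-\kappa}$ against it.

**Assumption 1.** For every polynomial $\kappa\ge\lambda$ there are efficient instances, at level $\kappa$, of:

1. a perfectly correct indistinguishability obfuscator $i\mathcal O$ for polynomial-size circuits, so that equivalent circuits of equal size have indistinguishable obfuscations;
2. a prime-order group $\mathbb G$ with generator $\alpha$ and unique, recognizable encodings, in which decisional Diffie–Hellman (DDH) holds.

This is the usual subexponential security of these primitives; see [15] for the obfuscator. It gives two further tools at every level $\kappa$. One is a pseudorandom generator $G$ whose image has density at most $2^{-\kappa}$. The other is a puncturable pseudorandom function $F$: a key punctured at $x$ evaluates $F_K$ everywhere else, and leaves $F_K(x)$ pseudorandom.

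We write $X\approx_\varepsilon Y$ if, for each polynomial size bound and all large $\lambda$, circuits of that size have advantage at most $\varepsilon$. All our bounds are uniform in the constants hard-wired into the circuits involved. Before obfuscation, a circuit is padded to the size of the largest circuit that replaces it in the proof.

Randomized circuits may draw uniform integers from given ranges. When their coins are bits, they reduce a long string modulo the range. The resulting error can be made smaller than every other error below, and we ignore it.

## 2 Possibility of Disclosure Prevention

### 2.1 Formalism and the Results

A *database* is a circuit $DB$ that maps each name $i$ in a set $I\subseteq\{0,1\}^n$ to a row $DB(i)$. On each request, the interactive mechanism $\mathrm{San}(DB)$ returns $(i,DB(i))$ for a fresh uniform $i\in I$.

We use the privacy game of [8], with the common prior knowledge given by a public string $\Pi$. An *auxiliary information generator* $\mathcal X$ sees $DB$ and $\Pi$ and outputs a string $z$ of polynomial length. A *breach decider* $\mathcal C$ sees $DB$, $\Pi$ and a string output by a party. That party *wins* if $\mathcal C$ accepts. Neither $\mathcal X$ nor $\mathcal C$ need be efficient.

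**Theorem 1. [Dalenius' Goal with Utility]** *Under Assumption 1, for every polynomial $\ell$ there are an efficiently samplable distribution on pairs $(DB,\Pi)$ and an efficient test $\mathrm{Ver}$ with the following properties.*

1. *Every answer $w$ of $\mathrm{San}(DB)$ satisfies $\mathrm{Ver}(\Pi,w)=1$. An efficient algorithm given $\Pi$ finds a string that passes this test with only negligible probability.*
2. *For every efficient adversary $\mathcal A$ with $\ell$-bit output there is an efficient simulator $\mathcal A^*$ such that, for all $\mathcal X$ and $\mathcal C$,*
$$\Big|\Pr[\mathcal A^{\mathrm{San}(DB)}(\Pi,z)\text{ wins}]-\Pr[\mathcal A^*(\Pi,z)\text{ wins}]\Big|\le\mathrm{negl}(\lambda).$$

For the utility notion of [8], the corresponding gap is close to 1.

We derive Theorem 1 from a statement about arbitrary databases. An *analysis* is a circuit that makes requests to the mechanism and outputs $\ell$ bits. A *selector* is a circuit that reads a publication and outputs a name or $\bot$. On input $\bot$ it outputs $\bot$.

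**Theorem 2. [Sanitizing a Program]** *Under Assumption 1, for every polynomial $\ell$ there is an exponentially large set of names $I\subseteq\{0,1\}^n$, with $n$ polynomial, such that the following holds. For every polynomial bound on the size of databases there are efficient algorithms $\mathrm{Pub}$, $\mathrm{Run}$ and $\mathrm{Sim}$ with these properties, for every $DB$ within the bound.*

*(a) With probability at least $1-2^{-\lambda}$ over $Y\leftarrow\mathrm{Pub}(DB)$, simultaneously for all analyses $B$ of any given polynomial size, $\mathrm{Run}(Y,B)$ is within negligible statistical distance of $B^{\mathrm{San}(DB)}$. The size of $B$ may exceed that of $Y$.*

*(b) For each $i\in I$, let $DB_{-i}$ be any database within the bound that agrees with $DB$ outside row $i$. For every polynomial-size selector $\mathcal S$,*
$$\Big|\Pr[\mathcal S(\mathrm{Pub}(DB))\ne\bot]-\sum_{i\in I}\Pr[\mathcal S(\mathrm{Sim}(i,DB_{-i}))=i]\Big|\le\mathrm{negl}(\lambda).$$

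To interpret (b), let the selector run an attacker, and output the victim's name if the attack succeeds. The database and any side information may be hard-wired into it. The $i$th term then measures successful attacks on $i$ when the publication is made without her row. The error is negligible *in total*, although the sum has exponentially many terms.

**Approach to Proving Theorem 2.** The publication is an obfuscated program that runs an analysis on pseudorandomly chosen rows, and often replaces the result by a random string. It is not enough to show that a fixed row is rarely exposed. Exposure with probability $1/|I|$ per row is consistent with some row being exposed every time.

The random answers give us room to do more. Replacing "a random string" by "a random string other than the true result" subtracts probability from the true result. In this way the program can give some rows a small *negative* weight. We show in Section 2.3 that its code depends, computationally, only on the resulting signed measure.

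We then use a signed measure on three bits under which every two of the bits differ. A name that the attacker outputs determines three actual bits, and these cannot all differ. Repetition forces the name outside the set of rows that the program uses.

### 2.2 Tools

**Lossy encryption [21, 3].** A public key is $(h,\alpha^\xi,h^{\xi'})$, with $h\neq1$. A bit $v$ is encrypted, using uniform exponents $\rho,\rho'$, as
$$\big(\alpha^{\rho}h^{\rho'},\ \alpha^{\xi\rho}h^{\xi'\rho'}\alpha^v\big).$$
In an *injective* key $\xi=\xi'$. A pair $(c,c')$ then decrypts to 1 if $c'=c^\xi\alpha$, and every other string decrypts to 0. In a *lossy* key $\xi\ne\xi'$. The linear map on the exponents is then invertible, so the ciphertext is exactly uniform in $\mathbb G^2$ for both values of $v$. Random keys of the two kinds are indistinguishable under DDH. Strings are encrypted bit by bit.

The next two lemmas adapt arguments of [5]. A *generator* is a randomized circuit $P$ that maps a string $d$ of fixed length to a circuit $P(d)$. Let $\mathrm{Obf}(P)$ be the obfuscation of
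$$(d,x)\mapsto P(d;F_K(d))(x)$$
for a random $K$, where $F$ and $i\mathcal O$ have level $\Lambda$.

**Lemma 3.** *Let $P_0,P_1$ obey a common polynomial size bound. If $i\mathcal O(P_0(d))\approx_\varepsilon i\mathcal O(P_1(d))$ for every $d$, then $\mathrm{Obf}(P_0)\approx_{\varepsilon'}\mathrm{Obf}(P_1)$, where $\varepsilon'=2^{|d|}(\varepsilon+O(2^{-\Lambda}))$. The hypothesis holds with $\varepsilon=2^{-\Lambda}$ whenever the functions computed by $P_0(d)$ and $P_1(d)$ are identically distributed.*

*Proof.* Hybrid $\theta$ uses $P_1$ for $d<\theta$ and $P_0$ otherwise. To advance $\theta$, puncture $K$ at $\theta$ and hard-wire $i\mathcal O(P_0(\theta;F_K(\theta)))$. This preserves the function computed. Replace $F_K(\theta)$ by fresh coins, apply the hypothesis, and undo these changes with $P_1$ in place of $P_0$. For the last assertion, couple the two circuits so that they are always equivalent. □

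**Lemma 4. [Encrypted Evaluation]** *Suppose Assumption 1 holds. Fix polynomials $w$ and $\kappa$, a polynomial size bound, and $L\le2^\lambda$. From a circuit $f$ within the bound, with $w$-bit output, one can efficiently generate a deterministic circuit $E_f$ and a secret circuit computing total maps $\mathrm{Dec}_0,\dots,\mathrm{Dec}_L$ into $\{0,1\}^w$. Here $\mathrm{Dec}_0$ returns the first $w$ bits of its input. For all $0\le j,j'<g\le L$ and all $x,c,c'$,*
$$\mathrm{Dec}_g\big(E_f(g,x,j,j',c,c')\big)=f\big(g,x,\mathrm{Dec}_j(c),\mathrm{Dec}_{j'}(c')\big).\tag{1}$$
*Moreover $E_f\approx_{2^{-\kappa}}E_{f'}$ for any two such circuits $f,f'$.*

*Proof.* Derive an injective key pair $(pk_g,sk_g)$ from the coins $F_{K_0}(g)$, and let $\mathrm{Dec}_g$ decrypt with $sk_g$. Let $P$ map $d=(g,x,j,j',c,c')$ to a constant circuit that outputs a fresh encryption, under $pk_g$, of the right side of (1). It rejects unless $j,j'<g$. Put $E_f=\mathrm{Obf}(P)$. Then (1) holds for all strings $c,c'$.

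Let $P_t$ encrypt $0^w$ instead whenever $g>t$. Thus $P_L=P$, and $P_0$ does not involve $f$. Neither $P_t$ nor $P_{t-1}$ uses $sk_t$. So we can puncture $K_0$ at $t$, hard-wire $pk_t$, make it a freshly generated key, and then make it lossy. Now $P_t(d)$ and $P_{t-1}(d)$ are identically distributed. Apply Lemma 3 and undo the changes.

Give the encryption and $F_{K_0}$ level $\kappa+2\lambda$, and give $\mathrm{Obf}$ level $|d|+\kappa+2\lambda$. The total advantage is $O(L2^{-\kappa-2\lambda})$. □

We use Lemma 4 twice.

*Shadow keys.* Take $w=1$ and $L=2^\lambda$. Given a circuit $V$ with one-bit output, let $f$ return $V(p)$ when $x=(\mathsf{read},p)$, and the NAND of its two plaintexts when $x=\mathsf{nand}$. We call $E=E_f$ a *shadow key for $V$*.

*Hash keys* (as in [13]). Let $w$ be the length of a shadow ciphertext and take $L=\lambda$. Consider a binary tree with leaves $1,\dots,2^\lambda$, and fix a leaf $t$. At height $g$, let $f$ return its first or second plaintext according as the path from $t$ arrives from the left or the right. We call $H=E_f$ a *hash key binding at $t$*.

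To hash a list of shadow ciphertexts, put them in the first leaves, padded with zeros, and put zeros in the other leaves. Label a node of height $g$ by applying $H$ to its children, with $j=j'=g-1$. Empty subtrees of equal height have equal labels, so the time is polynomial in $\lambda$ and the length of the list.

An *opening* of a leaf is its authentication path. Applying (1) along the path shows that the only value that can be opened at leaf $t$ under a root $y$ is $\mathrm{Dec}_\lambda(y)$. Keys binding at different leaves are indistinguishable.

### 2.3 A Synopsis That Depends Only on a Signed Measure

A *view* is a string $\sigma\in\{0,1\}^k$. A circuit $W(\sigma,p)$ gives the bit at position $p$ of the data seen in view $\sigma$.

A *query* $A$ is a circuit with at most $2^\lambda$ wires, of which $m$ are outputs. Each wire either reads $W(\sigma,p)$ for a fixed $p$, or is the NAND of two earlier wires. We write $A(\sigma)\in\{0,1\}^m$ for its value.

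**Definition 1.** A *signed measure* is a real function $\mu$ on views with $\sum_\sigma\mu(\sigma)=1$. A *sampler* is a randomized circuit $S$ that outputs a view $\sigma$ and a string $e\in\{0,1\}^m$. It *realizes* $\mu$ if, for some function $q$,
$$\Pr[S=(\sigma,e)]=q(\sigma)+\tfrac12\,\mu(\sigma)\,\mathbf 1[e=0].$$

Suppose $\mu=(1+\gamma)\mu_+-\gamma\mu_-$, where $\mu_\pm$ are samplable distributions and $0\le\gamma\le2^{-m}$ is a given rational. The *standard sampler* for $\mu$ is the following mixture.

| Probability | $\sigma$ is drawn from | $e$ is |
|---|---|---|
| $(1+\gamma)/2$ | $\mu_+$ | zero |
| $\gamma(2^m-1)/2$ | $\mu_-$ | uniform and nonzero |
| $(1-\gamma2^m)/2$ | $\mu_+$ | uniform |

The second line contributes $\frac\gamma2\mu_-(\sigma)(1-\mathbf 1[e=0])$, so this sampler realizes $\mu$. When $\gamma=0$ it outputs only views in the support of $\mu$.

**Theorem 5.** *Suppose Assumption 1 holds. Fix polynomials $k,m,\kappa$ and a polynomial size bound for $W$ and $S$. There are efficient algorithms $\mathrm{Syn}$ and $\mathrm{Eval}$ such that:*

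*(i) Let $S$ realize $\mu$. With probability at least $1-2^{-\lambda}$ over $Y\leftarrow\mathrm{Syn}(W,S)$, for every query $A$, the output of $\mathrm{Eval}(Y,A)$ is $2^{-\lambda}$-close to the distribution*
$$o\ \mapsto\ \tfrac34\,2^{-m}+\tfrac14\,\mu\{\sigma:A(\sigma)=o\}.$$

*(ii) If $S_0$ and $S_1$ realize the same signed measure, then $\mathrm{Syn}(W,S_0)\approx_{2^{-\kappa}}\mathrm{Syn}(W,S_1)$.*

*(iii) If $W(\sigma,\cdot)=W'(\sigma,\cdot)$ for every view $\sigma$ that $S$ can output, then $\mathrm{Syn}(W,S)\approx_{2^{-\kappa}}\mathrm{Syn}(W',S)$.*

**The construction.** Put $\kappa'=k+\kappa+2\lambda$. Using Lemma 4 with parameter $\kappa'$, generate a shadow key $E$ for the zero function and a hash key $H$ binding at 1. From here on, $\mathrm{Dec}_g$ refers to the shadow key.

A *digest* is a string
$$d=(y,\ g_1,c^*_1,\dots,g_m,c^*_m,\ \mathit{salt}).$$
It holds a hash root, $m$ wire numbers each with a shadow ciphertext, and a salt. Let $d'$ be the part before the salt and put $N=|d'|+k+m+\lambda$. The salt has $3N$ bits. All remaining primitives have level $\Lambda=3|d|+\kappa'$.

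On input $d$, the generator $P$ first chooses a pair $(\sigma,e)$. With probability $1/2$ it runs $S$. Otherwise it takes $\sigma=\bot$ and a uniform $e$.

It also chooses a fresh key $K'$ and writes $F_{K'}(g)=(\omega_g,\tau_{g,0},\tau_{g,1})$, where $\omega_g$ is a bit. The *token* for value $v$ on wire $g$ is $(u,\tau_{g,u})$, with $u=v\oplus\omega_g$. A pair $(u,\tau)$ is *valid* for wire $g$ if $G(\tau)=G(\tau_{g,u})$, and its value is then $u\oplus\omega_g$.

The generator outputs a *session circuit* that answers three kinds of request, and rejects if a check fails. All openings are checked against $y$.

1. **Read.** The input is $g$, $p$ and an opening of $c_g$ at leaf $g$. Check that $c_g=E(g,(\mathsf{read},p),0,0,0,0)$. Return the token for $W(\sigma,p)$ on wire $g$.
2. **Nand.** The input is $j,j'<g$, openings of $c_g,c_j,c_{j'}$ at leaves $g,j,j'$, and valid tokens for $j$ and $j'$. Check that $c_g=E(g,\mathsf{nand},j,j',c_j,c_{j'})$. Return the token on wire $g$ for the NAND of the two values.
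3. **Output.** The input is $a\le m$, an opening of $c_a^*$ at leaf $g_a$, and a valid token for $g_a$, of value $v$. Return $v\oplus e_a$.

When $\sigma=\bot$ the circuit makes the same checks, but it always returns tokens for the value 0, and an output request returns $e_a$.

Define $\mathrm{Syn}(W,S)=(E,H,\mathrm{Obf}(P))$.

Given $A$, the algorithm $\mathrm{Eval}$ uses $E$ to compute a shadow ciphertext for each wire in turn, and hashes the list. It forms $d$ from the root, the output wires with their ciphertexts, and a uniform salt. It then obtains a token for each wire in turn and requests the $m$ outputs. The result is $A(\sigma)\oplus e$, or $e$ if $\sigma=\bot$.

*Proof of (i) and (iii).* Part (iii) holds because $E$ and $H$ do not depend on $W$, and the two circuits obfuscated by $\mathrm{Obf}$ are equivalent.

For (i), suppose first that $(\sigma,e)$ is drawn with fresh coins. Since $2^m\sum_\sigma q(\sigma)=1/2$, the result has exactly the stated distribution. So it suffices that, for every $d'$, the pair obtained from a uniform salt has nearly its intended distribution.

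Suppose $P$ took its coins from a random function of $d$. There are at most $2^N$ choices of $d'$ together with a pair. By Hoeffding's inequality, all the frequencies are within $2^{-N}$ of their expectations, except with probability $2^{N+1}\exp(-2^{N+1})$. A circuit of size $2^\Lambda$ can test this event. Hence with the pseudorandom function it fails with probability at most $2^{-\lambda}$. When it holds, the statistical distance is at most $2^{k+m-N}\le2^{-\lambda}$. □

*Proof of (ii).* We change the sampler one view at a time. Identify views with the integers below $2^k$. For $0\le\theta\le2^k$, define $S^\theta$ as follows. Toss a coin. On heads run $S_0$, and keep its output if $\sigma\ge\theta$. On tails run $S_1$, and keep its output if $\sigma<\theta$. If nothing is kept, output $\bot$ and a uniform $e$.

Let $Y^\theta$ be the synopsis in which $P$ draws its pair from $S^\theta$. By Lemma 3, $Y^0$ and $Y^{2^k}$ are indistinguishable from $\mathrm{Syn}(W,S_0)$ and $\mathrm{Syn}(W,S_1)$ respectively.

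Fix $\theta<2^k$. A session with $\sigma=\theta$ is in *state $t$* if it is modified in two ways:

- On wires $g\le t$ it returns the token for 0.
- When it needs the value of a wire $j\le t$, it still checks the token, but it uses $\mathrm{Dec}_j$ of the ciphertext opened at leaf $j$.

State 0 is the original circuit and needs no decryption key. Sessions with $\sigma\ne\theta$ are not modified.

**Claim 6.** *Fix a shadow key for $W(\theta,\cdot)$, a hash key binding at $t$, a digest $d$ and a string $e$. Over the choice of $K'$, the obfuscated session circuits with $\sigma=\theta$ in states $t-1$ and $t$ are $O(2^{-\Lambda})$-indistinguishable.*

*Proof.* Let $c^\circ$ be the only value that can be opened at leaf $t$, and put $v^\circ=\mathrm{Dec}_t(c^\circ)$.

In state $t-1$, every accepted request for wire $t$ computes the value $v^\circ$. For a read request this follows from (1). For a nand request both input wires are at most $t-1$, so their values are the decryptions of the opened ciphertexts, and (1) applies again. Thus in either state only one token $(u^\circ,\tau_{t,u^\circ})$ is ever returned for wire $t$. Here $u^\circ=v^\circ\oplus\omega_t$ in state $t-1$, and $u^\circ=\omega_t$ in state $t$.

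In each state, puncture $K'$ at $t$ and replace $F_{K'}(t)$ by a uniform string. The circuit needs the other tag only through its image $G(\tau_{t,1-u^\circ})$. Hard-wire that image and replace it by a uniform string. Except with probability $2^{-\Lambda}$, the new string has no preimage. Then only tokens with first component $u^\circ$ are valid for wire $t$.

Whenever wire $t$ is now used, its value is taken to be $v^\circ$. In state $t-1$ this comes from the token, and in state $t$ from the opening. So the two circuits compute the same function once the punctured key, $u^\circ$ and $\tau_{t,u^\circ}$ are fixed. These have the same distribution in the two states. □

We pass from $Y^\theta$ to $Y^{\theta+1}$ in four steps.

*Step 1.* Replace $E$ by a shadow key for $W(\theta,\cdot)$. No decryption key is in use, so Lemma 4 applies.

*Step 2.* For $t=1,\dots,2^\lambda$, first replace $H$ by a key binding at $t$. Then move the sessions with $\sigma=\theta$ to state $t$, using Claim 6 and Lemma 3. The secret key of $H$ appears in none of these generators.

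*Step 3.* Replace $S^\theta$ by $S^{\theta+1}$. To justify this, put $o(d)=(\mathrm{Dec}_{g_a}(c_a^*))_{a\le m}$. In state $2^\lambda$, a session with pair $(\theta,e)$ computes the same function as one with pair $(\bot,e\oplus o(d))$. Identify these two pairs. The probability of $(\bot,e')$ under $S^\theta$ and under $S^{\theta+1}$ is then, for $b=0$ and $b=1$ respectively,
$$\tfrac12\Pr[S_b=(\theta,e'\oplus o(d))]+2^{-m}\Pr[S^{\theta+b}\text{ outputs }\bot].$$
Since $S_0$ and $S_1$ realize the same measure, the difference of these two expressions does not depend on $e'$. Every pair whose first component is neither $\theta$ nor $\bot$ has the same probability under both samplers. So the difference sums to zero over $e'$, and therefore is zero. For every $d$ the session functions are identically distributed, and Lemma 3 applies.

*Step 4.* Undo Steps 2 and 1.

Altogether there are $O(2^{k+\lambda})$ changes, each of advantage $O(2^{-\kappa'})$. All the generators have one polynomial size bound. The total advantage is at most $2^{-\kappa}$. □

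### 2.4 Strategy for the Simulator

We now define the sanitizer and prove Theorem 2(a). Put
$$m=\ell+\lambda,\qquad \beta=2m,\qquad r=2(\beta+\lambda),\qquad \varepsilon=2^{-\beta-\lambda}.$$
Choose $\mathbb G$ so that injective and lossy keys are $\varepsilon$-indistinguishable. Let $\Gamma=\mathbb G^{6r}$ and $I=\{0,1\}^\beta\times\Gamma$, and let $n$ be the length of a name. The first component of a name is its *block*. The second has the form of $r$ triples of ciphertexts, although the real publication involves no keys for them.

A seed $s$ specifies a pseudorandom permutation $\pi_s$ of $\{0,1\}^\beta$, and an independent pseudorandom function $\phi_s:\{0,1\}^\beta\to\Gamma$. Both are built from pseudorandom functions of level $\beta$, the permutation as in [20]. A view is a triple $\sigma=(s,b_0,c_0)$ with $(b_0,c_0)\in I$. It lists the names
$$i_a=(\pi_s(a)\oplus b_0,\ \phi_s(a)\,c_0),\qquad 0\le a<2^\lambda .$$
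These lie in distinct blocks. Let $W_{DB}(\sigma,(a,p))$ be bit $p$ of $(i_a,DB(i_a))$. Define
$$\mathrm{Pub}(DB)=\mathrm{Syn}(W_{DB},S_{\mathrm{unif}}),$$
where $S_{\mathrm{unif}}$ is the standard sampler for the uniform distribution on these triples. We take $\kappa=n+\lambda$, and a size bound that also covers the samplers of Section 2.5.

Given an analysis $B$, the algorithm $\mathrm{Run}$ forms the query that runs $B$, answers its successive requests with $(i_0,DB(i_0)),(i_1,DB(i_1)),\dots$, and appends $0^\lambda$ to the result. It calls $\mathrm{Eval}$ up to $\lambda$ times, until the answer ends in $0^\lambda$, and outputs the first $\ell$ bits.

Assume the event of Theorem 5(i). Up to error $2^{-\lambda}$, each call returns the value of the query on a uniform view with probability $1/4$, and otherwise a uniform string. A uniform string ends in $0^\lambda$ with probability $2^{-\lambda}$. So $\mathrm{Run}$ is negligibly close to $B$ run on a uniform view.

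It remains to replace the names in the view by independent uniform names. For any set of $\ell$-bit strings, membership of $B$'s output in that set can be tested in size $2^\ell\,\mathrm{poly}(\lambda)$, with polynomially many calls to $\pi_s$ and $\phi_s$. Replacing both by random functions therefore changes the probability negligibly, uniformly over the set. This proves Theorem 2(a). □

### 2.5 Why No Row Escapes

We prove Theorem 2(b) one block at a time. Fix a selector $\mathcal S$ and a block $b$.

**Reweighting a block.** Views correspond bijectively to triples $(s,a,c)$, with $a\in\{0,1\}^\beta$ and $c\in\Gamma$, through
$$b_0=\pi_s(a)\oplus b,\qquad c_0=\phi_s(a)^{-1}c.$$
If $a<2^\lambda$, the view lists exactly one name in block $b$, namely $(b,c)$. Otherwise it lists none.

Let $\nu$ be a signed measure on $\Gamma$ of total mass 1. Define $\mu_\nu$ by taking $s$ and $a$ uniform, and weighting $c$ by $\nu$ if $a<2^\lambda$ and uniformly otherwise. If $\nu$ is uniform, so is $\mu_\nu$.

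We need two cases. If $\nu$ is a samplable distribution, then $\mu_\nu$ has a standard sampler with $\gamma=0$. If $\nu=\frac32\nu_+-\frac12\nu_-$ with $\nu_\pm$ samplable, it has one with
$$\gamma=\tfrac12\,2^{\lambda-\beta}\le2^{-m}.$$
Write $S_\nu$ for the sampler in either case.

**A hidden set of rows.** Choose $3r$ independent injective keys, one for each ciphertext position in $\Gamma$. Choose $J\in\{1,2,3\}^r$ uniformly. A triple of ciphertexts *passes test $j$* if its two entries other than the $j$th decrypt to different bits. Let $T\subseteq\Gamma$ consist of the elements whose $t$th triple passes test $J_t$, for every $t$.

Let $\nu_J$ be the following product distribution. Its $t$th triple encrypts three bits that are uniform subject to the condition that the two bits other than bit $J_t$ differ. This distribution is supported on $T$ and can be sampled from $J$ and the public keys. Put
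$$Y_b=\mathrm{Syn}(W_{DB},S_{\nu_J}).$$
If all the keys were lossy, $\nu_J$ would be uniform. Switching the keys and applying Theorem 5(ii), we get
$$\mathrm{Pub}(DB)\approx_{(3r+1)\varepsilon}Y_b.\tag{2}$$

**Claim 7.** $\Pr[\mathcal S(Y_b)\in\{b\}\times T]\le16\varepsilon$.

*Proof.* Let $\mathcal E_t$ be the event that $\mathcal S$ outputs a name in block $b$ whose first $t$ triples pass their tests $J_1,\dots,J_t$. Put $p_t=\Pr[\mathcal E_t]$, and fix $t\ge1$.

Give weight $-\frac14$ to each of $000$ and $111$, and weight $\frac14$ to each of the other six three-bit strings. This is $\frac32$ times one distribution minus $\frac12$ times another. Sum out any one coordinate. If the remaining two bits are equal, the weights of their two completions cancel. If they differ, the weights add up to $\frac12$.

Let $X$ be the experiment in which the $t$th triple encrypts three bits weighted in this way, and everything else is as in $Y_b$. The resulting $\nu$ falls under the second case above, so $X$ is an ordinary efficient experiment. It does not involve $J_t$.

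Fix $j$, and compare $X$ with the original experiment conditioned on $J_t=j$. In both, make key $j$ of triple $t$ lossy. That ciphertext becomes uniform and independent of its plaintext, so coordinate $j$ is summed out. The two signed measures on views are now equal, and Theorem 5(ii) applies. Hence an event that can be efficiently tested without this one secret key has the same probability in the two experiments, up to $3\varepsilon$.

Neither $\mathcal E_{t-1}$ nor test $j$ on triple $t$ needs that key. Therefore $\Pr_X[\mathcal E_{t-1}]\le p_{t-1}+3\varepsilon$, and
$$p_t\le\frac13\sum_{j=1}^3\Pr_X[\mathcal E_{t-1}\text{ and triple }t\text{ passes test }j]+3\varepsilon .$$
In $X$ all keys are injective, and the triple output by $\mathcal S$ decrypts to three bits. Two of them are equal, so the triple passes at most two tests. Thus
$$p_t\le\tfrac23\Pr_X[\mathcal E_{t-1}]+3\varepsilon\le\tfrac23\,p_{t-1}+5\varepsilon .$$
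It follows that $p_r\le(2/3)^r+15\varepsilon\le16\varepsilon$. □

**Withholding the victim's row.** On input $i=(b,c)$ and $DB_{-i}$, the algorithm $\mathrm{Sim}$ chooses keys and $J$ as above. If $c\in T$ it outputs $\bot$. Otherwise it outputs $\mathrm{Syn}(W_{DB_{-i}},S_{\nu_J})$.

When $c\notin T$, no view output by $S_{\nu_J}$ lists the name $i$. Theorem 5(iii), applied for each such choice of keys and $J$, gives
$$\big|\Pr[\mathcal S(Y_b)=i\text{ and }c\notin T]-\Pr[\mathcal S(\mathrm{Sim}(i,DB_{-i}))=i]\big|\le2^{-n-\lambda}.$$
Sum over $c\in\Gamma$, and use (2) and Claim 7:
$$\Big|\Pr[\mathcal S(\mathrm{Pub}(DB))\in\{b\}\times\Gamma]-\sum_{i\in\{b\}\times\Gamma}\Pr[\mathcal S(\mathrm{Sim}(i,DB_{-i}))=i]\Big|\le(3r+17)\varepsilon+|\Gamma|\,2^{-n-\lambda}.$$
Finally sum over the $2^\beta$ blocks. Since $2^\beta|\Gamma|\le2^n$, the total error is at most $(3r+18)2^{-\lambda}$. This proves Theorem 2(b). □

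## 3 The Case of the Individual

Theorem 2(b) becomes an absolute guarantee when the rows are pseudorandom and the side information is generated row by row.

Let $R$ be an efficient randomized algorithm that maps a name $i$ to a row $x_i$ and public information $z_i$ about it. For a random key $K$, put $(x_i,z_i)=R(i;F_K(i))$ and $DB(i)=x_i$. Let the *directory* $Z$ be an obfuscation of $i\mapsto z_i$. In this section $F$, $G$ and this obfuscation have level $n+\lambda$.

**Corollary 8.** *Suppose Assumption 1 holds, and let an efficient attacker output a pair $(i,y)$, with $i\in I$, given $\mathrm{Pub}(DB)$ and $Z$.*

1. *Let $C$ be an efficient predicate. Suppose that, for a fresh sample $(x,z)\leftarrow R(i)$, we have $\Pr[C(i,x,y)=1\mid z]\le\eta$ for all $i$, $y$ and possible $z$. Then the attacker achieves $C(i,x_i,y)=1$ with probability at most $\eta+\mathrm{negl}(\lambda)$.*
2. *Suppose $R$ outputs a uniform seed $x$ and $z=G(x)$. Then the attacker achieves $G(y)=z_i$ with negligible probability.*

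*Proof.* For fixed $K$ and $Z$, let the selector run the attacker, and output $i$ if the attack succeeds. Let $DB_{-i}$ use the key punctured at $i$ and return zeros in row $i$. Apply Theorem 2(b) and average over $K$ and $Z$.

In the $i$th term, replace $Z$ by an obfuscation of the equivalent circuit that contains only the punctured key and $z_i$. Then replace $F_K(i)$ by fresh coins. This changes the term by $O(2^{-n-\lambda})$, and the sum negligibly. The attacker's input now depends on $x_i$ only through $z_i$.

For the first part, the modified term is at most $\eta q_i$. Here $q_i$ is the probability that $\mathrm{Sim}$ does not output $\bot$ and the attacker names $i$, in the modified experiment. The same calculation with the always-true predicate gives $\sum_iq_i\le1+\mathrm{negl}(\lambda)$.

For the second part, also replace $z_i$ by a uniform string. This shows that each term is $O(2^{-n-\lambda})$. □

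**Proof of Theorem 1.** Take the database of Corollary 8(2), and let $\Pi=(\mathrm{Pub}(DB),Z)$. Let $\mathrm{Ver}$ accept $(i,x)$ when $i\in I$ and $G(x)=Z(i)$. The first property follows from the corollary.

The simulator $\mathcal A^*$ chooses coins for $\mathcal A$ and hard-wires them, together with $\Pi$ and $z$, into an analysis $B$. It outputs the result of $\mathrm{Run}$ on $B$. Theorem 2(a) holds for all such $B$ simultaneously. So, except with probability $2^{-\lambda}$ over $(DB,\Pi)$, the outputs of $\mathcal A$ and $\mathcal A^*$ are statistically close for every $z$. This gives the second property for all $\mathcal X$ and $\mathcal C$. □

### 3.1 Comments

**The length of a breach.** Some bound is necessary. An adversary allowed to output a whole answer of the mechanism could be simulated only by someone able to pass $\mathrm{Ver}$.

**The publication.** Theorem 1 says that access adds nothing to $\Pi$. It does not say that $\Pi$ is harmless under all side information, and it fails for our database if $\Pi$ is removed. To see this, add an independent secret bit to the database. Let $z$ be the key $K$ if the bit is 1, and an independent key otherwise. Then $z$ alone is independent of the bit, while one answer of the mechanism reveals it. With $\Pi$, the simulator learns the bit too. The protection that individuals have against $\Pi$ itself is that of Theorem 2(b) and Corollary 8.

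**The number of rows.** With polynomially many rows, Theorem 2(a) would reveal all of them: one could estimate how often an answer begins with a given prefix, and extend the frequent prefixes bit by bit. Our results therefore do not replace differential privacy for ordinary tables.

## 4 Discussion

Theorem 1 is consistent with [8]. There, all useful answers lie near a single vector of high entropy, so the holder of the data knows roughly what every user will see. Here, two useful answers are unrelated, and they are hard to produce only computationally. The theorem shows that, under Assumption 1, no extension of the impossibility argument can cover every notion of utility. An answer can be verifiable and unobtainable without access, and still unlock no $\ell$-bit secret that is closed to everyone else.

The connection with obfuscation proposed in [8] also runs in the other direction. With $\Pi$ as in Theorem 1, let the circuit $C_1$ print $\Pi$ on a special input and compute $\mathrm{Ver}(\Pi,\cdot)$ on the others. Let $C_0$ print $\Pi$ on the special input and reject the others. It is hard to find an input on which they differ, even given both circuits. Yet from any polynomial-size circuit equivalent to one of them we can read $\Pi$, use $\mathrm{Run}$ to evaluate that circuit on a random row, and learn which one it is. Under Assumption 1, then, the differing-inputs obfuscation of [2] fails for this pair, even without auxiliary input.

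Our names are polynomially longer than $\ell$. We do not know how close the length of a breach can come to the length of an answer, or whether polynomially hard assumptions suffice.
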